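# THE NUMBER OF STABLE HYPOTHESES THAT A TABLE OF GIVEN SIZE CAN SUPPORT

Claude

*Autonomous unpublished manuscript*

The largest number $M$ of similarity-based hypotheses that can pass a stability test on a table of $N$ examples and $m$ binary attributes is studied. The asymptotic value of $\ln M$ is found for the integral and averaged stability indices, and for the level index at a fixed proportion of the examples, when $N,m\to\infty$ and $m\le N^{1+o(1)}$. It is expressed through a single concave function. For the integral index with a fixed threshold, $2^{(1-o(1))m}$ hypotheses can be stable if and only if $N\ge(1-o(1))\,m\log_2m$. For square tables the maximum is $((e^2+o(1))\log_2N)^{N/(e\log_2N)}$, whereas the number of all hypotheses can be $2^N$. The upper bounds rest on an entropy inequality valid for every finite table. A randomized algorithm is described that lists the integrally stable hypotheses, up to a tolerance in the threshold, in a time with the same exponent.

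## 1. HYPOTHESES GENERATED BY A TABLE OF EXAMPLES

We use the Boolean representation of data from [1], in which similarity is intersection. Let $U$ be a set of $m$ attributes. A *table* is a list of $N$ examples $X_1,\dots,X_N\subseteq U$. Equal examples are allowed; see §7 for tables without repetitions. For $h\subseteq U$ put
$$A(h)=\{i: h\subseteq X_i\}.$$

**Definition 1.1.** A set $Y\subseteq A(h)$ *generates* $h$ if $\bigcap_{i\in Y}X_i=h$. The empty intersection is $U$. The set $h$ is a *hypothesis* if $A(h)$ generates it.

Thus a hypothesis is identified with its head, or with the intent of a formal concept [2]. Negative examples can only eliminate hypotheses. Since we seek their maximal number, we assume there are none.

Kuznetsov [1] proposed to select the hypotheses that are generated by a large share of the subsets of their examples. We ask how many hypotheses can survive this selection.

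Two tables show the range of possibilities. If $N=m$ and each example lacks one attribute of its own, all $2^m$ subsets of $U$ are hypotheses, but each is destroyed by the loss of a single example. If every example is repeated slightly more than $\log_2m$ times, all these hypotheses, except the one without examples, become stable. Stability therefore has a price in examples. The question is what can be obtained when this price cannot be paid in full.

Let $M$ be the largest number of hypotheses whose integral stability index is at least a fixed $\theta\in(0,1)$. We prove that, for $N,m\to\infty$ and $m\le N^{1+o(1)}$,
$$\ln M\sim\frac{N}{\log_2N}\,F\!\left(\frac{m\log_2N}{N}\right),$$
where $F$ is defined in §3. The function $F(\mu)$ equals $\mu\ln2$ for $\mu\le1$, and $(\ln\mu+2)/e+o(1)$ for large $\mu$. The other indices obey the same law with a different base of the logarithm (Theorem 5.1).

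## 2. COUNTING HYPOTHESES: MOTIVATION AND PRECEDENTS

The indices of [1], restated for concept lattices in [3], serve to shorten the list of hypotheses. Subsequent work has dealt mainly with computing them. Monte Carlo approximation is studied in [4], and two-sided estimates in [5]. A version with an arbitrary sampling rate appears as the robustness of itemsets in [6]. The extremal number of all concepts has been studied in [7], and their number in random tables in [8]. For the number of stable hypotheses we know of no published bound better than $2^{\min(N,m)}$.

A simpler criterion requires every proper extension of a hypothesis to lose at least $d$ examples. It defines the strongly closed sets of Boley, Horváth and Wrobel [9] and the $\Delta$-measure of Buzmakov, Kuznetsov and Napoli [5, 10]. These sets form a closure system and can be listed with polynomial delay [9]. Each is the closure of at most $N/d$ attributes, so there are at most $\sum_{i\le N/d}\binom mi$ of them. For large $md/N$, Theorem 4.1 divides the exponent of this elementary bound by $e$, and Theorem 4.2 gives conditions under which the result is exact. Neither bound applies directly to a fixed stability threshold, which forces only a bounded value of $d$.

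The closest mathematical precedents come from group testing. Tables in which *all* sets of $k$ attributes meet the criterion just described are the superimposed distance codes of D'yachkov, Rykov and Rashad [11]. The constant $e$ appears in their Plotkin-type bound, and in the analysis of random test designs [12, 13]. Our lower bound uses random designs of this kind. The difficulty in the upper bound is that the stable hypotheses may form an arbitrary family, adapted to the table and exponentially sparse among the sets of their size. We count this family by the chain rule for entropy, as in Radhakrishnan's proof of Bregman's theorem [14]. The new step is to charge the entropy of each attribute to the examples that lack it, and to bound the charge on one example by a change of measure.

## 3. BASIC DEFINITIONS

Let $h$ be a hypothesis with $n=|A(h)|\ge3$ examples, and let $g_j$ be the number of $j$-element sets that generate it.

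**Definition 3.1** [1]. The level, integral and averaged stability indices are
$$I_j=\frac{g_j}{\binom nj},\qquad I_\Sigma=\frac{g_2+\dots+g_{n-1}}{2^n-n-2},\qquad I_{\rm av}=\frac{I_2+\dots+I_{n-1}}{n-2}.$$

Supersets of generating sets within $A(h)$ are generating, so $I_j$ is nondecreasing in $j$ [1, Lemma 3.1].

**Definition 3.2.** Fix $\theta\in(0,1)$ and one of the following criteria. Each comes with two constants $p$ and $\tau$.

| | Criterion | $p$ | $\tau$ |
|---|---|---|---|
| (i) | $I_\Sigma\ge\theta$ | $1/2$ | $0$ |
| (ii) | $I_\Sigma\ge1-N^{-\tau}$ | $1/2$ | any fixed $\tau>0$ |
| (iii) | $\lfloor pn\rfloor\ge2$ and $I_{\lfloor pn\rfloor}\ge\theta$ | any fixed $p\in(0,1)$ | $0$ |
| (iv) | $I_{\rm av}\ge\theta$ | $1-\theta$ | $0$ |

A hypothesis with $n\ge3$ is *stable* if it satisfies the criterion. The largest number of stable hypotheses in a table with $N$ examples and $m$ attributes is $M(N,m)$. We put
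$$d^*=\frac{(1+\tau)\ln N}{\ln(1/(1-p))}.$$

For $a\notin h$, let $W_a(h)=\{i\in A(h):a\notin X_i\}$ be the set of *witnesses* against $a$. A subset of $A(h)$ generates $h$ exactly when it meets every $W_a(h)$.

**Definition 3.3.** The *margin* of $h\subseteq U$ is $\Delta(h)=\min_{a\notin h}|W_a(h)|$, with $\Delta(U)=\infty$. For an integer $d\ge1$, $D(N,m,d)$ is the largest number of sets of margin at least $d$ in a table with $N$ examples and $m$ attributes.

The number $D$ is nondecreasing in $N$, since an example equal to $U$ may be added. Both $D$ and $M$ are nondecreasing in $m$, since an attribute common to all examples may be added. Moreover,
$$D(N_1+N_2,\,m_1+m_2,\,d)\ge D(N_1,m_1,d)\,D(N_2,m_2,d).\tag{1}$$
Indeed, take two tables on disjoint sets of attributes and give each example all the attributes of the other table. This changes no set of witnesses.

Let $H(q)=-q\ln q-(1-q)\ln(1-q)$, with $H(0)=H(1)=0$.

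**Definition 3.4.** For $\mu\ge0$,
$$F(\mu)=\sup\sum_i\alpha_i\,r_iq_i^{r_i-1}H(q_i).$$
The supremum is over finite systems, possibly empty, of integers $r_i\ge1$ and reals $q_i\in(0,1)$, $\alpha_i>0$ such that
$$\sum_i\alpha_i\le1,\qquad\sum_i\alpha_i\,r_iq_i^{r_i-1}\le\mu.$$
For real $d>0$ we put
$$\Phi(N,m,d)=\frac Nd\,F\!\left(\frac{md}N\right).$$

In the tables constructed in §4, $r$ is the number of attributes that an example lacks, and $q$ is the share of attributes outside a hypothesis.

For $\kappa\ge0$ define
$$\Lambda(\kappa)=\sup_{r,q}\ \max\{0,\ rq^{r-1}(H(q)-\kappa)\},\qquad \psi(s)=e^s\big(H(e^{-s})-\kappa\big)\quad(s>0).$$
For $q=e^{-s}$ we have $rq^{r-1}(H(q)-\kappa)=re^{-rs}\psi(s)$. Expanding $\ln(1-q)$ gives
$$\psi(s)=s+1-\sum_{k\ge1}\frac{e^{-ks}}{k(k+1)}-\kappa e^s,$$
so $\psi$ is concave.

**Lemma 3.1.**

1. $F$ is concave and nondecreasing, $F(0)=0$, and $F(\mu)=\min_{\kappa\ge0}(\kappa\mu+\Lambda(\kappa))$ for $\mu>0$.
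2. $F(\mu)=\mu\ln2$ for $\mu\le1$, and $F(\mu)<\mu\ln2$ for $\mu>1$.
3. Let $0<t\le1/2$ and $\mu_t=e^{t-1}/t$. Then $F(\mu_t)\le\mu_tH(e^{-t})$, with equality if $1/t$ is an integer.
4. $F(\mu)=(\ln\mu+2)/e+o(1)$ as $\mu\to\infty$.

**Proof.** 1. Clearly $F$ is nondecreasing and $0\le F(\mu)\le\mu\ln2$. Mixing two systems proves concavity. Every admissible system has value at most $\kappa\mu+\Lambda(\kappa)$.

Conversely, let $\nu\mapsto\kappa\nu+b$ be a supporting line of $F$ at $\mu$. Then $\kappa,b\ge0$. For $u=rq^{r-1}$ we have $uH(q)\le F(u)\le\kappa u+b$. Hence $\Lambda(\kappa)\le b=F(\mu)-\kappa\mu$.

2. For $0<\mu\le1$ take $r=1$, $q=1/2$, $\alpha=\mu$. For $\mu>1$ choose $0<\zeta\le1/6$ with $1+2\zeta<\mu$, and put $\kappa=H(1/2+\zeta)$. If $H(q)>\kappa$, then $q<1/2+\zeta\le2/3$, and so $rq^{r-1}\le\max(1,2q)\le1+2\zeta$. Therefore
$$F(\mu)\le\kappa\mu+(1+2\zeta)(\ln2-\kappa)<\mu\ln2.$$

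3. Put $q=e^{-t}$, $v=-\ln(1-q)$ and
$$\kappa=\frac{qt-(q-1+t)v}{1-t}.$$
We have $0\le q-1+t\le t^2/2$ and $v\le t+\ln(1/t)$. Since $tv/2\le(1/4+1/e)/2<q$, it follows that $\kappa>0$.

Direct calculation gives $\psi'(t)=(v-\kappa)/q=(v-t)/(1-t)$ and $\psi(t)=t\psi'(t)$. These numbers are positive because $q>1/2$. By concavity, $\psi(s)\le s\psi(t)/t$ for all $s$. As $rs\,e^{-rs}\le1/e$,
$$\Lambda(\kappa)\le\frac{\psi(t)}{et}=\mu_t\big(H(q)-\kappa\big).$$
Part 1 now gives the inequality. If $r=1/t$ is an integer, then $rq^{r-1}=\mu_t$, and the single pair $(r,q)$ attains the bound.

4. We have $H(e^{-t})=t\ln(1/t)+t+O(t^2\ln(1/t))$. Hence $F(\mu_{1/r})=(\ln r+1)/e+o(1)$, while $\ln\mu_{1/r}=\ln r-1+o(1)$. Monotonicity extends the formula to the intermediate values of $\mu$. □

Since $F(\mu)$ is nondecreasing and $F(\mu)/\mu$ is nonincreasing,
$$\Phi(N,m,d')/\Phi(N,m,d)\ \text{ lies between }1\text{ and }d/d'.\tag{2}$$

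## 4. THE NUMBER OF HYPOTHESES WITH A GIVEN MARGIN

**Theorem 4.1.** For all positive integers $N,m,d$,
$$\ln D(N,m,d)\le\Phi(N,m,d).$$

**Proof.** Fix a table and a number $\kappa\ge0$ with $\Lambda(\kappa)<\infty$. Let $\mathcal F$ be the family of sets of margin at least $d$. It contains $U$, so it is not empty.

1\. *An inequality for one example.* For any $q_1,\dots,q_r\in(0,1]$,
$$\prod_{b=1}^rq_b\cdot\sum_{a=1}^r\frac{(H(q_a)-\kappa)_+}{q_a}\le\Lambda(\kappa).\tag{3}$$
Deleting the indices with $H(q_a)\le\kappa$ does not decrease the left side, so we may assume there are none. If no index remains, the left side is zero. Otherwise write $q_a=e^{-s_a}$, and let $\bar s$ be the mean of the $s_a$. By concavity of $\psi$, the left side is
$$e^{-r\bar s}\sum_a\psi(s_a)\le re^{-r\bar s}\psi(\bar s)\le\Lambda(\kappa).$$

2\. *The entropy of the family.* Choose $h$ uniformly from $\mathcal F$, and number the attributes $1,\dots,m$. Let $Y_a$ be the indicator of $a\notin h$. Define the random variables
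$$q_a=\Pr(Y_a=1\mid Y_1,\dots,Y_{a-1}),\qquad w_a=\frac{(H(q_a)-\kappa)_+}{q_a},$$
with $w_a=0$ when $q_a=0$. The weight $w_a$ is determined by $Y_1,\dots,Y_{a-1}$, so $\mathbf E[w_aY_a]=\mathbf E(H(q_a)-\kappa)_+$. The chain rule gives
$$\ln|\mathcal F|=\sum_a\mathbf E\,H(q_a)\le\kappa m+\mathbf E\sum_aw_aY_a.\tag{4}$$

3\. *Charging the examples.* Put $R_i=U\setminus X_i$. The indicator of $i\in A(h)$ is $\prod_{b\in R_i}Y_b$. Every attribute outside $h$ has at least $d$ witnesses, so
$$dY_a\le\sum_{i:\,a\in R_i}\ \prod_{b\in R_i}Y_b.$$
Multiplying by $w_a$ and summing over $a$, we get
$$d\sum_aw_aY_a\le\sum_{i=1}^N\ \prod_{b\in R_i}Y_b\cdot\sum_{a\in R_i}w_a.\tag{5}$$

4\. *The charge on one example.* Let $L_i=\prod_{b\in R_i}(Y_b/q_b)$, where a factor with $Y_b=0$ is zero. Almost surely $Y_b=1$ implies $q_b>0$. Each factor has conditional expectation at most $1$ given the preceding variables $Y_a$. Taking conditional expectations from the last factor to the first gives $\mathbf EL_i\le1$.

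The $i$th term on the right of (5) equals
$$L_i\cdot\prod_{b\in R_i}q_b\cdot\sum_{a\in R_i}w_a.$$
By (3) it is at most $L_i\Lambda(\kappa)$, so its expectation is at most $\Lambda(\kappa)$.

Together with (4) and (5), this gives $\ln|\mathcal F|\le\kappa m+(N/d)\Lambda(\kappa)$. It remains to minimize over $\kappa$, using Lemma 3.1(1). □

For example, $I_{n-1}=1$ means precisely that the margin is at least $2$. Lemma 3.1(3) with $t=0.23$ gives $F(2)<1.023$. Thus an $N\times N$ table has fewer than $1.67^N$ hypotheses that withstand the deletion of any one example.

We next show that the exponent in Theorem 4.1 is attained when the margin grows.

**Theorem 4.2.** Let $m$, $d$ and $N/d$ tend to infinity. Put $\mu=md/N$, and suppose that $\ln(1+\mu)=o(d)$. Then
$$\ln D(N,m,d)\sim\Phi(N,m,d).$$
If $m=N$ and $d$ is of order $\ln N$, then
$$\ln D(N,N,d)=\frac N{ed}\,(\ln d+2+o(1)).$$

The proof uses the following lemma.

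**Lemma 4.3.** Let $r\ge1$ and $k\ge0$ be integers with $k+r\le m$, and let $0<\varepsilon<1$. Put
$$\beta=\binom{m-k-1}{r-1}\Big/\binom mr,\qquad\delta=e^{-\varepsilon^2d/2}.$$
Suppose that $(1-\varepsilon)^2N\beta\ge d$, $\delta\le1/2$ and $2m\delta+1\le\varepsilon^2N/2$. Then
$$D(N,m,d)\ge\frac12\binom mke^{-2m\delta}.$$

**Proof.** For each $r$-element set $R\subseteq U$, include a Poisson number of copies of the example $U\setminus R$, with mean $(1-\varepsilon)N/\binom mr$. These numbers are independent.

Fix $h$ with $|h|=k$. For $a\notin h$, the number $|W_a(h)|$ is Poisson with mean $(1-\varepsilon)N\beta\ge d/(1-\varepsilon)$. By the Chernoff bound it is smaller than $d$ with probability at most $\delta$. The events $|W_a(h)|\ge d$ are increasing in the independent numbers of copies. Harris's inequality [15] states that such events are positively correlated. Hence
$$\Pr(\Delta(h)\ge d)\ge(1-\delta)^m\ge e^{-2m\delta}.$$

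The total number of examples is Poisson with mean $(1-\varepsilon)N$. It exceeds $N$ with probability at most $e^{-\varepsilon^2N/2}\le e^{-1}e^{-2m\delta}$. So, with probability at least $\frac12e^{-2m\delta}$, the table has at most $N$ examples and $\Delta(h)\ge d$. Summing over $h$, we find that some table with at most $N$ examples has the required number of such sets. □

**Proof of Theorem 4.2.** The upper bounds follow from Theorem 4.1 and Lemma 3.1(4). For the lower bound, we may pass to a subsequence on which $\mu\to\mu_0\in[0,\infty]$. Fix a small $\varepsilon>0$. By assumption,
$$m\delta=(N/d)\,\mu\,e^{-\varepsilon^2d/2}=o(N/d).$$
Thus the last two conditions of Lemma 4.3 eventually hold, also when $N$ is replaced by a fixed fraction of it and $m$ is decreased.

1\. *The case $\mu_0<1$.* For each attribute take $d$ examples that lack only that attribute. All $2^m$ sets have margin at least $d$, and $\Phi=m\ln2$.

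2\. *The case $1\le\mu_0<\infty$.* Choose a system in Definition 3.4 for $\mu_0$ with value at least $F(\mu_0)-\varepsilon$. Put $u_i=r_iq_i^{r_i-1}$ and
$$N_i=\lfloor\alpha_iN\rfloor,\qquad m_i=\lfloor(1-\varepsilon)^3\alpha_iu_iN/d\rfloor,\qquad k_i=\lfloor(1-q_i)m_i\rfloor.$$
Then $\sum N_i\le N$, and eventually $\sum m_i\le m$.

For the parameters $m_i,k_i,r_i$ we have $\beta\sim u_i/m_i$, so $(1-\varepsilon)^2N_i\beta\sim d/(1-\varepsilon)$. Lemma 4.3 gives $\ln D(N_i,m_i,d)\ge m_iH(q_i)-o(N/d)$. By (1),
$$\ln D(N,m,d)\ge\big((1-\varepsilon)^3(F(\mu_0)-\varepsilon)-o(1)\big)N/d.$$
Let $\varepsilon\to0$, and use the continuity of $F$ at $\mu_0$.

3\. *The case $\mu_0=\infty$.* Take $k=\lfloor(1-\varepsilon)^3N/(ed)\rfloor$ and $r=\lfloor m/k\rfloor$. Then $k\to\infty$ and $k/m\to0$. Using $1-x\ge e^{-x/(1-x)}$, we obtain
$$\beta=\frac rm\prod_{i=1}^{r-1}\Big(1-\frac k{m-i}\Big)\ge\Big(\frac1k-\frac1m\Big)\exp\Big(-\frac m{m-r-k}\Big)=\frac{1-O(1/k+k/m)}{ek}.$$
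The first condition of Lemma 4.3 holds as soon as the error term is at most $\varepsilon$. Also $\ln\binom mk=k\ln(em/k)-o(k)$ and $m/k\ge e\mu$. Therefore
$$\ln D(N,m,d)\ge k(\ln\mu+2)-o(N/d).\tag{6}$$
Letting $\varepsilon\to0$ and applying Lemma 3.1(4) proves the first assertion.

4\. *Square tables.* If $m=N$ and $d$ is of order $\ln N$, then $\mu=d$. Repeat part 3 with $\varepsilon=d^{-1/3}$. We have $1/k+k/m=O(1/d)=o(\varepsilon)$ and $m\delta=Ne^{-d^{1/3}/2}=o(N/d)$. Thus all conditions of Lemma 4.3 hold, and so does (6). Since $\varepsilon\ln d\to0$, the second assertion follows. □

## 5. THE NUMBER OF STABLE HYPOTHESES

**Theorem 5.1.** Fix any of the criteria (i)–(iv). If $N,m\to\infty$ and $m\le N^{1+o(1)}$, then
$$\ln M(N,m)\sim\frac N{d^*}\,F\!\left(\frac{md^*}N\right).$$
The upper bound $\ln M(N,m)\le(1+o(1))\,\Phi(N,m,d^*)$ holds as $N\to\infty$ without any restriction on $m$.

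A stable hypothesis need not have a large margin. We will show that all its small sets of witnesses can be removed by naming a few of its examples. Let $P_h(x)$ be the probability that $h$ is generated when each element of $A(h)$ is kept independently with probability $x$. This is the robustness of [6], and it is nondecreasing in $x$.

**Lemma 5.2.** Let $0<x<1$ and $\lambda>0$, and let $\ell\ge1$ be an integer. Put $z=\lfloor\lambda\ell(1-x)^{-\ell}\rfloor$. Suppose that a hypothesis $h$ has $P_h(x)\ge e^{-\lambda}$. Then there is a set $Z\subseteq A(h)$ with $|Z|\le z$ such that $h$ has margin at least $\ell$ in the table restricted to the attributes
$$U_Z=\bigcap_{i\in Z}X_i.$$
Consequently, there are at most $(N+1)^zD(N,m,\ell)$ such hypotheses.

**Proof.** The sets $W_a(h)$ are nonempty. Among those of size less than $\ell$, choose a maximal pairwise disjoint family. Let it have $\nu$ members, and let $Z$ be their union. The random subsample misses these members independently, each with probability at least $(1-x)^\ell$. Hence
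$$e^{-\lambda}\le P_h(x)\le\exp(-\nu(1-x)^\ell),$$
and $|Z|\le z$.

Since $h\subseteq U_Z$, the restriction changes neither $A(h)$ nor the witnesses against the remaining attributes. If $a\in U_Z\setminus h$, then $W_a(h)$ is disjoint from $Z$, so $|W_a(h)|\ge\ell$ by maximality. Finally, there are at most $(N+1)^z$ choices of $Z$. □

**Lemma 5.3.** Fix $x\in(p,1)$; for criteria (i) and (ii), $x=p$ is also allowed. There is a constant $K$ such that, for large $N$, every stable hypothesis with $n\ge\ln^2N$ satisfies
$$P_h(x)\ge\exp(-KN^{-\tau}).$$

**Proof.** For (i) and (ii), counting the subsets that do not generate $h$ gives
$$1-P_h(1/2)\le1-I_\Sigma+(n+1)2^{-n}.$$
The last term is $o(N^{-\tau})$, and the claim follows.

For the other criteria, monotonicity of the level indices gives
$$P_h(x)\ge I_j\Pr(\mathrm{Bin}(n,x)\ge j).$$
It suffices to find a level $j$, with $j/n$ bounded above by a constant smaller than $x$, at which $I_j$ is bounded away from zero. For (iii) take $j=\lfloor pn\rfloor$. For (iv) take $y=(p+x)/2$ and $j=\lceil yn\rceil$. Then
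$$1-p\le I_{\rm av}\le I_j+\frac{n-1-j}{n-2}=I_j+1-y+o(1),$$
so $I_j\ge y-p-o(1)$. □

**Lemma 5.4.** Fix $x\in(0,p)$; for criteria (i) and (ii), $x=p$ is also allowed. Put
$$\ell=\left\lceil\frac{\ln\max(m,N)+\tau\ln N+\ln\ln N}{\ln(1/(1-x))}\right\rceil.$$
For large $N$, every $h\ne U$ with $\Delta(h)\ge\ell$ is a stable hypothesis.

**Proof.** We have $n\ge\ell\to\infty$ and $m(1-x)^\ell\le N^{-\tau}/\ln N$. For (i) and (ii), the union bound gives
$$1-I_\Sigma\le\frac{m2^{n-\ell}}{2^n-n-2}\le\frac{2N^{-\tau}}{\ln N}.$$

A random $j$-element subset of $A(h)$ misses a given set of at least $\ell$ elements with probability at most $(1-j/n)^\ell$. Hence $I_j\ge1-1/\ln N$ whenever $j\ge xn$. This proves the claim for (iii). It also gives $I_{\rm av}\ge1-x-o(1)>\theta$ for (iv). □

**Proof of Theorem 5.1.** 1\. *The upper bound.* If $md^*\le N$, then $\ln M\le m\ln2=\Phi(N,m,d^*)$. Otherwise $\Phi(N,m,d^*)\ge(N/d^*)\ln2$, which is of order $N/\ln N$.

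Take $x$ and $K$ from Lemma 5.3. Apply Lemma 5.2 with $\lambda=KN^{-\tau}$ and
$$\ell=\left\lfloor\frac{(1+\tau)\ln N-4\ln\ln N}{\ln(1/(1-x))}\right\rfloor.\tag{7}$$
Then $z=O(N/\ln^3N)$. A hypothesis is determined by its examples, so at most $(N+1)^{\ln^2N}$ hypotheses have $n<\ln^2N$. Theorem 4.1 now yields
$$\ln M(N,m)\le\Phi(N,m,\ell)+O(N/\ln^2N).\tag{8}$$
The limit of $\ell/d^*$ tends to $1$ as $x\to p$. The upper bound follows from (2).

2\. *The lower bound.* With $\ell$ from Lemma 5.4, we have $M(N,m)\ge D(N,m,\ell)-1$. Since $m\le N^{1+o(1)}$, the number $\ell$ is of order $\ln N$ and $\ln(1+m\ell/N)=o(\ell)$. Theorem 4.2 applies. Again the limit of $\ell/d^*$ tends to $1$ as $x\to p$, and (2) completes the proof. □

**Corollary 5.5.** Consider the criterion $I_\Sigma\ge\theta$ with fixed $\theta\in(0,1)$, and let $N,m\to\infty$.

1. $M(N,m)=2^{(1-o(1))m}$ if and only if $N\ge(1-o(1))\,m\log_2m$.
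2. For square tables,
$$M(N,N)=\big((e^2+o(1))\log_2N\big)^{N/(e\log_2N)}.$$
3. $M(N,m)=2^{o(N)}$ if and only if $m\le N^{1+o(1)}$. For $m=\lfloor N^\gamma\rfloor$, the lower and upper limits of $N^{-1}\log_2M$ as $N\to\infty$ are both asymptotic to $(\gamma-1)/e$ as $\gamma\downarrow1$.

**Proof.** 1. The condition is equivalent to $\limsup(m\log_2N)/N\le1$. Apply Theorem 5.1, Lemma 3.1(2) and the monotonicity of $F(\mu)/\mu$.

2. Take $x=1/2$ in (7) and in Lemma 5.4. Both values of $\ell$ equal $\log_2N+O(\ln\ln N)$. The upper bound (8), Lemma 3.1(4) and the second part of Theorem 4.2 then give
$$\ln M(N,N)=\frac N{e\log_2N}\,(\ln\log_2N+2+o(1)).$$

3. For fixed $\gamma>1$, Theorem 5.1 and Lemma 3.1(4) bound the upper limit by $(\gamma-1)/e$.

Suppose that the lower limit is smaller than $(1-\varepsilon)(\gamma_i-1)/e$ for some $\varepsilon>0$ and some sequence $\gamma_i\downarrow1$. Choose $N_i$ realizing this inequality and so large that $(\gamma_i-1)\ln N_i/\ln\ln N_i\to\infty$. The pairs $(N_i,\lfloor N_i^{\gamma_i}\rfloor)$ then contradict Theorem 5.1.

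By monotonicity in $m$, the lower limit is positive for every $\gamma>1$. Finally, $\Phi(N,m,\log_2N)=o(N)$ when $m\le N^{1+o(1)}$. □

Lemma 3.1(3) gives the exponent in closed form at infinitely many points. The first few, and one later value, are as follows.

| $r$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $md^*/N\to re^{1/r-1}$ | 1.213 | 1.540 | 1.889 | 2.247 | 4.066 |
| $\lim m^{-1}\log_2M$ | 0.967 | 0.860 | 0.762 | 0.683 | 0.453 |

Theorem 5.1 also separates the indices. For the integral and level indices, the exponent does not depend on the fixed threshold: $0.01$ and $0.99$ give the same value. For the averaged index it does. In square tables,
$$\ln M(N,N)\sim\frac{\ln(1/\theta)}e\cdot\frac{N\ln\ln N}{\ln N}.$$
In the worst case, therefore, the averaged index is the stricter filter for $\theta>1/2$ and the weaker one for $\theta<1/2$.

## 6. ALGORITHMIC COMPLEXITY OF LISTING STABLE HYPOTHESES

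Exact computation of $I_\Sigma$ is #P-complete [1], so we allow a tolerance in the threshold.

**Theorem 6.1.** Fix $\theta\in(0,1)$. There is a randomized algorithm that, given a table and $\varepsilon>0$, runs in time
$$\exp\big((1+o(1))\,\Phi(N,m,\log_2N)\big)\cdot\mathrm{poly}(N,m,1/\varepsilon).$$
With probability at least $2/3$, it outputs all hypotheses with $I_\Sigma\ge\theta$ and none with $I_\Sigma<\theta-\varepsilon$.

**Proof.** If $m\log_2N\le N$, take all subsets of $U$ as candidates. Otherwise take $x=1/2$, and let $\ell$ and $z$ be as in the proof of (8). The candidates are the hypotheses with fewer than $\ln^2N$ examples and, for each $Z$ with $|Z|\le z$, the sets of margin at least $\ell$ in the table restricted to $U_Z$. By Lemmas 5.2 and 5.3, they include all stable hypotheses.

For each $Z$ these sets can be listed with polynomial delay, as in [9]. Indeed, start from any set and repeatedly add an attribute that has fewer than $\ell$ witnesses. No such step leaves a superset of margin at least $\ell$, so the result is the least such superset. This is a closure operator computable in polynomial time, and Ganter's algorithm [2] lists its closed sets with polynomial delay. The count leading to (8) bounds the total number of candidates.

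Remove repetitions, and discard the candidates that are not hypotheses with $n\ge3$. For each remaining candidate, estimate $I_\Sigma$ from $O(m/\varepsilon^2)$ random subsamples, as in [4]. By Hoeffding's inequality, all of the at most $2^m$ estimates are within $\varepsilon/2$ of their true values with probability at least $2/3$. Output the candidates whose estimate is at least $\theta-\varepsilon/2$. □

Under the assumptions of Theorem 5.1, the exponential factor cannot be improved, since the output can be that long. For square tables and fixed $\varepsilon$ the time is $2^{O(N\log\log N/\log N)}$, although there may be $2^N$ hypotheses.

## 7. OTHER REPRESENTATIONS OF THE DATA

**1) Distinct examples.** If $m\ge N^{2/3}$, Theorem 5.1 remains true for tables without repeated examples.

Put $s=\lceil\sqrt N\rceil$, and carry out the lower-bound construction with $m-2s$ attributes and the value of $\ell$ from Lemma 5.4. Label the examples by distinct pairs from $\{1,\dots,s\}^2$. Add one attribute for each value of each coordinate. A new attribute belongs to at most $s$ examples. Hence every set of margin at least $\ell$ with at least $s+\ell$ examples retains margin at least $\ell$. The other such sets number at most $(N+1)^{s+\ell}=\exp(O(\sqrt N\ln N))$, which is negligible.

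**2) Many-valued attributes.** In the experiment of [1], examples are tuples. Similarity retains a component if its values agree, and replaces it by a blank otherwise. Theorem 5.1 holds for such tables with $m$ components, however many values these take, provided also that $m/\ln N\to\infty$.

Binary tables are a special case, with one value and the blank, which gives the lower bound. For the upper bound, fix an example $X$. Form a binary table whose attributes are the nonblank components of $X$, an example having an attribute when it agrees with $X$ there. A hypothesis supported by $X$ becomes a hypothesis of this table with the same examples. Every nonempty subsample that generated it still does, so none of its indices decreases. The number of stable hypotheses is therefore at most $N\cdot M(N,m)$, and $\ln N=o(\Phi(N,m,d^*))$.

**3) Cases left open.** For $m=N^\gamma$ with fixed $\gamma>1$, Corollary 5.5 determines the growth rate only to first order in $\gamma-1$. For a fixed margin $d\ge2$ and $md>N$, we have the bound of Theorem 4.1 but no matching construction.
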